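\documentclass[english]{amsart}
\usepackage{babel}
\usepackage{geometry}
\usepackage{amsmath,amssymb,enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\tr}{\operatorname{tr}}

\theoremstyle{plain}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title[Centers of the reachable set]{Star-shapedness and centers of the reachable set for Hamilton-Jacobi equations with convex Hamiltonian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Esteve-Yag\"ue and Zuazua proved that the reachable set of a Hamilton-Jacobi equation with power-like Hamiltonian is star-shaped about the origin. They asked whether this holds for every convex Hamiltonian, and whether there are other centers, for instance among the concave functions. We answer both questions by characterizing the centers for an arbitrary convex $H:\R^N\to\R$. There may be none, even if $H$ is smooth and uniformly convex. If $H(p)=o(|p|\log|p|)$, there is one only when the graph of $H$ is a cone. For $N\geq2$, we construct smooth uniformly convex Hamiltonians whose centers, within given bounds on the gradient and the Hessian, are the solutions of a prescribed system of directional second-order linear inequalities with constant coefficients. This leads to a sharp dimension threshold: if the concave centers are exactly the constants, then there are no other centers when $N\leq 2$, whereas there can be others for every $N\geq3$. The characterization also applies to one-dimensional scalar conservation laws with convex flux.
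\end{abstract}

\thanks{AMS 2020 MSC: 35F21, 35F25, 49L25, 52A30}
\maketitle

\section{Introduction}

Let $N\geq 1$ and let $H:\R^N\to\R$ be a convex function, which need not be smooth, strictly convex or coercive. We study the initial-value problem
\begin{equation}\label{HJ}
\left\{
\begin{array}{ll}
\partial_t u+H(\nabla_x u)=0 & \text{in } (0,T)\times\R^N,\\
u(0,\cdot)=u_0\in\Lip(\R^N).
\end{array}\right.
\end{equation}
Writing $S_T^+u_0$ for the viscosity solution at time $T>0$, the \emph{reachable set} is
$$
\cR_T:=\{S_T^+u_0\ :\ u_0\in\Lip(\R^N)\}\subset\Lip(\R^N).
$$
To recover an initial condition from a noisy observation, one first projects the observation onto $\cR_T$, so it matters how far this set is from being convex. When $H$ is a positive definite quadratic form, $\cR_T$ is a convex set of semiconcave functions \cite{EZ20}, and this is what gives uniqueness of the least-squares projection in \cite{EZ21}. For other Hamiltonians one may hope for the following weaker property.

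\begin{definition}
A function $w\in\cR_T$ is a center of $\cR_T$ if
$$
\lambda u+(1-\lambda)w\in\cR_T\qquad\forall u\in\cR_T,\quad\forall\lambda\in[0,1].
$$
We denote the set of centers by $\cC_T$, and call $\cR_T$ star-shaped if $\cC_T\neq\emptyset$.
\end{definition}

Esteve-Yag\"ue and Zuazua \cite{EZ22} characterized $\cR_T$ for every convex $H$. They deduced that concave Lipschitz functions are always reachable, and that $0\in\cC_T$ when $H(p)=|p|^\alpha/\alpha$ with $\alpha\geq1$. Their paper ends with two questions \cite[Section 4]{EZ22}. The first is whether star-shapedness extends, as they expected, to all convex Hamiltonians. The second is whether there are centers other than the origin, and they propose the concave functions as candidates. In this work we determine the centers for every convex $H$, and we construct examples showing how far these results can be extended.

\subsection{Characterization of the centers}

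Let $\partial H(p)$ be the subdifferential of $H$, and let $H^*(q)=\sup_p\{p\cdot q-H(p)\}$ be its Legendre-Fenchel transform. Recall that $H^*(q)=p\cdot q-H(p)$ when $q\in\partial H(p)$.

\begin{theorem}\label{thm:centers}
Let $H:\R^N\to\R$ be convex, $T>0$ and $w\in\Lip(\R^N)$. Then $w\in\cC_T$ if and only if, for every $y\in\R^N$, there is a convex function $\Phi_y:\R^N\to\R$ such that
\begin{equation}\label{criterion}
\Phi_y(p)=T\,H^*(q)-w(y+Tq)\qquad\forall p\in\R^N,\quad\forall q\in\partial H(p).
\end{equation}
\end{theorem}

It is part of the condition that the right-hand side does not depend on the choice of $q$. The reachability of $w$ is not assumed. For smooth data, \eqref{criterion} is a system of linear differential inequalities with constant coefficients. We write $D^3H(p)[v]$ for the derivative of the matrix $D^2H$ at $p$ in the direction $v$.

\begin{corollary}\label{cor:smooth}
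Let $H\in C^3(\R^N)$ be convex and $w\in C^2(\R^N)\cap\Lip(\R^N)$. Then $w\in\cC_T$ if and only if
\begin{equation}\label{matrix}
T\,D^2H(p)\,D^2w(x)\,D^2H(p)\leq D^2H(p)+D^3H(p)[p-\nabla w(x)]\qquad\forall x,p\in\R^N.
\end{equation}
\end{corollary}

The closest earlier results come from optimal transport, where the elements of $\cR_T$ are known as the Lipschitz $c$-concave functions for the cost $c(x,y)=TH^*((x-y)/T)$. For the cost $d^2/2$ on a Riemannian manifold, star-shapedness of the $c$-concave functions about the origin is used in \cite{CMS}. Figalli, Kim and McCann \cite[Theorem 3.2]{FKM} proved, for $C^4$ twisted costs on suitably convex bounded domains, that the $c$-concave functions form a convex set exactly when $c$ has nonnegative cross-curvature. This was extended to finite non-smooth costs in \cite{LTV}. Under that curvature hypothesis, $c$-concave functions satisfy a convexity condition of the form \eqref{criterion} \cite[Proposition 4.3]{FKM}, which M\'erigot and Oudet \cite{MO} use to describe the class by linear constraints. Thus the form of \eqref{criterion} is not new. What Theorem \ref{thm:centers} adds is that, with no curvature or regularity hypothesis, this condition singles out the centers of a class that is in general not convex.

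\subsection{Star-shapedness and concave centers}

Let $K(H)$ be the set of all $a\in\R^N$ for which the formula
\begin{equation}\label{Psi}
\Psi_a(p):=(p-a)\cdot q-H(p),\qquad q\in\partial H(p),
\end{equation}
defines a single-valued convex function on $\R^N$. This set is closed and convex, and by Theorem \ref{thm:centers} it consists of the slopes of the affine centers. When $H$ is differentiable, $\Psi_a+H(a)$ is the Bregman distance of $H$ with first argument $a$. Its convexity for all $a$ simultaneously is studied in \cite{BB}.

\begin{theorem}\label{thm:star}
Let $H:\R^N\to\R$ be convex and $T>0$.
\begin{enumerate}
\item $\cR_T$ is star-shaped if and only if $K(H)\neq\emptyset$.
\item A concave function $w\in\Lip(\R^N)$ is a center if and only if $\nabla w\in K(H)$ a.e.
\item The following are equivalent: $\cR_T$ is convex; all concave Lipschitz functions are centers; $H$ is a polynomial of degree at most two.
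\end{enumerate}
\end{theorem}

\begin{remark}\label{rmk:examples}
\begin{enumerate}
\item The first question of \cite{EZ22} has a negative answer in every dimension. The Hamiltonian $H(p)=|p|^2+\cos p_1$ is even, smooth and uniformly convex, but $\partial_{11}\Psi_a=2-\cos p_1+(p_1-a_1)\sin p_1$ changes sign for every $a$. Hence $\cR_T$ has no center at all.
\item For power-like Hamiltonians with $\alpha\neq2$, the only centers are the constants (Corollary \ref{cor:power}). In contrast, for $N=1$ and $H(p)=p^2/2+p^4/12$ we have $\Psi_a''=3p^2-2ap+1$, so every concave function with $|w'|\leq\sqrt3$ is a center.
\end{enumerate}
\end{remark}

The failure of star-shapedness can be extreme. In the next example, no segment contained in $\cR_T$ joins a concave function to a non-concave one.

\begin{theorem}\label{thm:isolated}
For every $N\geq1$, there is a uniformly convex, non-smooth Hamiltonian $H:\R^N\to\R$ with the following property. If $T>0$ and $u,v\in\Lip(\R^N)$, with $v$ concave and $u$ not concave, then there is $\eps>0$ such that
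$$
\lambda u+(1-\lambda)v\notin\cR_T\qquad\text{whenever } 0<|\lambda-1|<\eps.
$$
\end{theorem}

Take $v=0$ and recall that $\cR_T$ decreases with $T$. It follows that, for this $H$, all but countably many positive multiples of a non-concave function are unreachable at every positive time.

\subsection{Centers that are not concave}

Testing \eqref{matrix} against a vector gives an inequality of the form
\begin{equation}\label{system}
T\,\partial_{\xi\xi}w\leq c+b\cdot\nabla w\qquad\text{in }\R^N,
\end{equation}
where $\partial_{\xi\xi}w=D^2w\,\xi\cdot\xi$. All the coefficients $(\xi,b,c)$ come from derivatives of the single function $H$, so one might expect the resulting system to be special. For $N\geq2$ it is essentially arbitrary. Below, $|X|$ denotes the operator norm of a matrix $X$.

\begin{theorem}\label{thm:universal}
Let $N\geq2$, $R>0$ and $\delta\in(0,1)$, and let $\Sigma$ be any set of triples $(\xi,b,c)\in\R^N\times\R^N\times\R$ with $|\xi|=1$. There is $H\in C^\infty(\R^N)$, with $|D^2H-I_N|\leq\delta$, such that for every $T>0$:
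\begin{enumerate}
\item every center satisfies \eqref{system}, in the sense of distributions, for all $(\xi,b,c)\in\Sigma$;
\item every $w\in C^2(\R^N)$ with $|\nabla w|\leq R$ and $T|D^2w|\leq1/2$ that satisfies \eqref{system} for all $(\xi,b,c)\in\Sigma$ is a center.
\end{enumerate}
In particular, every compact convex subset of $\R^N$, including the empty set, equals $K(H)$ for some $H\in C^\infty(\R^N)$ with $|D^2H-I_N|\leq\delta$.
\end{theorem}

We can now decide whether it is enough to look for new centers among the concave functions, as suggested in \cite{EZ22}. By Theorem \ref{thm:star}, the concave centers are exactly the constants if and only if $K(H)=\{0\}$.

\begin{theorem}\label{thm:dimension}
\leavevmode
\begin{enumerate}
\item Let $N\leq2$, and let $H:\R^N\to\R$ be convex with $K(H)=\{0\}$. Then, for every $T>0$, all the centers of $\cR_T$ are constant.
\item For every $N\geq3$, there is a uniformly convex $H\in C^\infty(\R^N)$ with $K(H)=\{0\}$ such that, for every $T>0$, the set $\cR_T$ has non-constant centers.
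\end{enumerate}
\end{theorem}

\subsection{Centers for scalar conservation laws}

Let $N=1$, and let $\cR_T^{SCL}\subset L^\infty(\R)$ be the set of values at time $T$ of the entropy solutions to $\partial_tv+\partial_x[H(v)]=0$ with bounded initial data. Its centers are defined as above. For smooth fluxes they are described by a one-sided Lipschitz condition.

\begin{corollary}\label{cor:SCL}
Let $H:\R\to\R$ be convex and $T>0$. Then $\cR_T^{SCL}$ is star-shaped if and only if $K(H)\neq\emptyset$, and its constant centers are the elements of $K(H)$. If in addition $H\in C^3(\R)$, then $v\in L^\infty(\R)$ is a center if and only if
\begin{equation}\label{OSL}
T\,H''(p)^2\,\partial_xv\leq H''(p)+(p-v)H'''(p)\quad\text{in }\mathcal D'(\R),\qquad\forall p\in\R.
\end{equation}
\end{corollary}

Section \ref{sec:HJ} contains the results on Hamilton-Jacobi equations. We state two further consequences in subsection \ref{sub:cons}, collect the facts we need about the Hopf-Lax formula in subsection \ref{sub:prelim}, and then prove the theorems, followed by the corollaries. Conservation laws are treated in section \ref{sec:SCL}, and section \ref{sec:concl} lists some remaining questions.

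\section{Hamilton-Jacobi equations}\label{sec:HJ}

\subsection{Centers: further consequences}\label{sub:cons}

Star-shapedness forces a lower bound on the growth of $H$, unless the graph of $H$ is a cone.

\begin{corollary}\label{cor:growth}
Let $H:\R^N\to\R$ be convex, with $H(p)=o(|p|\log|p|)$ as $|p|\to\infty$. Then $\cR_T$ is star-shaped if and only if $H(a+\cdot)-H(a)$ is positively homogeneous of degree one for some $a\in\R^N$. The statement is false if $o$ is replaced by $O$.
\end{corollary}

For instance, the reachable set is a cone for $H(p)=|p|$ \cite[Corollary 5]{EZ22}, but it has no center for any of the regularizations $\sqrt{\eps^2+|p|^2}$, $\eps>0$. The next result answers the second question of \cite{EZ22} for the power-like Hamiltonians considered there.

\begin{corollary}\label{cor:power}
Let $H(p)=|p|^\alpha/\alpha$ with $\alpha\geq1$ and $\alpha\neq2$. Then, in every dimension, $\cC_T$ is the set of constant functions.
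\end{corollary}

\subsection{Preliminaries}\label{sub:prelim}

The linear map $u\mapsto u(T\,\cdot)/T$ takes $\cR_T$ onto $\cR_1$, and reduces all our statements to the case $T=1$. From now on we assume $T=1$, drop the subscript $T$, and write $L=H^*$. The forward and backward viscosity operators are given by the Hopf-Lax formulas \cite{BE,BCJS}
$$
S^+u(x)=\min_{q}\{u(x-q)+L(q)\},\qquad S^-u(x)=\max_q\{u(x+q)-L(q)\}.
$$
They are monotone and do not increase Lipschitz constants. Set $P=S^+\circ S^-$. We use the following facts from \cite[Theorem 1 and Section 2]{EZ22}. Every $u\in\Lip(\R^N)$ satisfies $Pu\geq u$, and $u\in\cR$ if and only if $Pu=u$. This is also equivalent to
\begin{equation}\label{touch}
\forall x\ \ \exists y:\qquad L(x-y)<\infty\quad\text{and}\quad u(z)-u(x)\leq L(z-y)-L(x-y)\quad\forall z\in\R^N.
\end{equation}
By monotonicity, $Pu$ is the smallest reachable function above $u$.

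As $L$ is not Lipschitz, we work with the truncations
$$
L_M(x):=\max_{|p|\leq M}\{p\cdot x-H(p)\},\qquad M>0.
$$
If $|p|\leq M$ and $q\in\partial H(p)$, then
\begin{equation}\label{LM}
L_M(q)=L(q)\qquad\text{and}\qquad L(q+z)\geq L_M(q+z)\geq L(q)+p\cdot z\quad\forall z\in\R^N.
\end{equation}

\begin{lemma}\label{lem:basic}
Let $M>0$.
\begin{enumerate}
\item For any convex $F:\R^N\to\R$, the function $x\mapsto\max_{|p|\leq M}\{p\cdot x-H(p)-F(p)\}$ is reachable. In particular, $L_M\in\cR$.
\item If $u\in\cR$ is $M$-Lipschitz and $x\in\R^N$, there are $|p_0|\leq M$ and $q_0\in\partial H(p_0)$ such that $u(x+z)-u(x)\leq L_M(q_0+z)-L(q_0)$ for all $z$.
\item $\cR$ and $\cC$ are closed under locally uniform limits of $M$-Lipschitz functions.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Hopf's formula. The conjugate of a sum of two proper convex functions, one of them finite everywhere, is the infimal convolution of their conjugates \cite[Theorem 16.4]{R}. So the function in (i) equals $S^+u_0$, where $u_0(x)=\max_{|p|\leq M}\{p\cdot x-F(p)\}$ is $M$-Lipschitz. In particular, $L_M=S^+(M|\cdot|)$.

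Let $u_0$ be any $M$-Lipschitz function and let $q_0$ attain the minimum in $S^+u_0(x)$. Then $q_0$ minimizes $L+M|\cdot-q_0|$. Hence $\partial L(q_0)$ contains some $p_0$ with $|p_0|\leq M$, that is, $q_0\in\partial H(p_0)$. For (ii), take $u_0=S^-u$ and apply $S^+$ to the inequality $u_0\leq u_0(x-q_0)+M|\cdot-(x-q_0)|$.

The same argument shows that, on $M$-Lipschitz functions, the extrema defining $S^\pm$ are attained in a fixed bounded set. Thus $P$ is continuous along the sequences in (iii). This gives the claim for $\cR$, and hence for $\cC$.
\end{proof}

The centers of any subset of a vector space form a convex set. Moreover, $\cC$ is invariant under translations in $x$ and addition of constants, because $\cR$ is. Using Riemann sums and Lemma \ref{lem:basic}(iii), we see that \emph{the convolution of a center with a smooth compactly supported probability density is a center}.

\subsection{Proof of Theorems \ref{thm:centers} and \ref{thm:star}}

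To prove sufficiency in Theorem \ref{thm:centers}, we view the segment from $u$ to $w$ as a trajectory of $\dot u=w-u$, and show that this vector field is tangent to $\cR$. This is the classical approach to flow-invariant sets (see \cite{Br}). The main point is to find a reachable function that gives the tangency estimate.

\begin{proof}[Proof of Theorem \ref{thm:centers}]
\emph{Step 1: necessity.} Let $w\in\cC$. By translation it is enough to treat $y=0$. Put $f=L-w$. Let $p=tp_1+(1-t)p_2$ with $t\in[0,1]$, and let $q\in\partial H(p)$ and $q_i\in\partial H(p_i)$. We shall prove that
\begin{equation}\label{jensen}
f(q)\leq tf(q_1)+(1-t)f(q_2).
\end{equation}
The case $p_1=p_2$, $q_1=q_2$ shows that $f$ is constant on each $\partial H(p)$, and the general case then gives the convexity of $\Phi_0$.

Let $M=1+\max\{|p_1|,|p_2|\}$ and $\eps\in(0,1)$. The function $v=(1-\eps)L_M+\eps w$ is reachable. Let $y_\eps$ be given by \eqref{touch} for $v$ at the point $x=q$. For any $|p'|\leq M$ and $q'\in\partial H(p')$, the choice $z=q'+y_\eps$ and \eqref{LM} give
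$$
v(q'+y_\eps)-v(q)\leq L(q')-L(q-y_\eps)\leq L(q')-L(q)+p\cdot y_\eps.
$$
With $M'=M+\Lip(w)$, \eqref{LM} also gives
$$
v(q'+y_\eps)-v(q)\geq L(q')-L(q)+p'\cdot y_\eps-\eps\big(f(q')-f(q)+M'|y_\eps|\big).
$$
Therefore
\begin{equation}\label{key}
(p'-p)\cdot y_\eps\leq\eps\big(f(q')-f(q)+M'|y_\eps|\big).
\end{equation}
Here $f(q')$ is bounded uniformly for $|p'|\leq M$. If $y_\eps\neq0$, the choice $p'=p+y_\eps/|y_\eps|$ yields $|y_\eps|\leq C\eps(1+|y_\eps|)$. Hence $y_\eps\to0$ as $\eps\to0$. Now average \eqref{key} over $(p_1,q_1)$ and $(p_2,q_2)$ with weights $t$ and $1-t$. The left-hand side vanishes, and \eqref{jensen} follows on dividing by $\eps$ and letting $\eps\to0$.

\smallskip
\emph{Step 2: the tangency estimate.} Assume now \eqref{criterion}. Let $u\in\cR$, and let $u$ and $w$ be $M$-Lipschitz. We claim that, for $\eps\in(0,1)$,
\begin{equation}\label{tangent}
0\leq Pv-v\leq C\eps^2,\qquad\text{where } v=(1-\eps)u+\eps w.
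\end{equation}
In this step all constants depend only on $H$ and $M$.

Fix $x$, and take $p_0,q_0$ from Lemma \ref{lem:basic}(ii). After translating $u$ and $w$ and adding constants to them, we may assume that $x=q_0$, $u(q_0)=L(q_0)$ and $w(0)=0$. Then $u\leq L_M$. Let $\Phi=\Phi_0$. On each ball, $\Phi$ is bounded in terms of $H$, $M$ and the radius. By convexity, so is its Lipschitz constant. The function
$$
\psi(z):=\max_{|p|\leq M}\{p\cdot z-H(p)-\eps\Phi(p)\}
$$
is reachable by Lemma \ref{lem:basic}(i).

Let us check that $v\leq\psi$. Given $z$, let $p$ attain the maximum in $L_M(z)$. By the optimality condition, there is $q\in\partial H(p)$ such that $z-q$ lies in the normal cone of the ball at $p$, that is, $p\cdot(z-q)=M|z-q|$. Thus $L_M(z)=L(q)+M|z-q|$, and
$$
w(z)-L_M(z)\leq w(q)-L(q)=-\Phi(p).
$$
It follows that
$$
v(z)\leq L_M(z)+\eps\big(w(z)-L_M(z)\big)\leq p\cdot z-H(p)-\eps\Phi(p)\leq\psi(z).
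$$
Hence $Pv\leq\psi$. Since $v(q_0)=L(q_0)-\eps\Phi(p_0)$, we obtain
\begin{equation}\label{gap}
Pv(q_0)-v(q_0)\leq\max_{|p|\leq M}\big\{\eps\big(\Phi(p_0)-\Phi(p)\big)-g(p)\big\},
\end{equation}
where $g(p):=H(p)+L(q_0)-p\cdot q_0\geq0$.

We estimate this maximum by the argument of Br{\o}ndsted and Rockafellar \cite{BR}, in its proximal form. Given $|p|\leq M$, let $\tilde p$ minimize $g+\frac12|\cdot-p|^2$. Then $|\tilde p-p|\leq\sqrt{2g(p)}\leq C$, and $\tilde q:=q_0+p-\tilde p\in\partial H(\tilde p)$. By \eqref{criterion} and \eqref{LM},
$$
\Phi(p_0)-\Phi(\tilde p)=L(q_0)-L(\tilde q)+w(\tilde q)-w(q_0)\leq2M|\tilde q-q_0|=2M|\tilde p-p|.
$$
We also have $\Phi(\tilde p)-\Phi(p)\leq C|\tilde p-p|$. Therefore $\Phi(p_0)-\Phi(p)\leq C_1\sqrt{g(p)}$, and the right-hand side of \eqref{gap} is at most $C_1^2\eps^2/4$. This proves \eqref{tangent}.

\smallskip
\emph{Step 3: iteration.} Define $u^0=u$ and $u^{k+1}=P((1-\eps)u^k+\eps w)$. These functions are reachable and $M$-Lipschitz. By \eqref{tangent}, the errors
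$$
d_k:=\big\|u^k-(1-\eps)^ku-\big(1-(1-\eps)^k\big)w\big\|_\infty
$$
satisfy $d_0=0$ and $d_{k+1}\leq(1-\eps)d_k+C\eps^2$. Hence $d_k\leq C\eps$ for all $k$. Given $\lambda\in(0,1)$, take $\eps=1-\lambda^{1/k}$ and let $k\to\infty$. Lemma \ref{lem:basic}(iii) gives $\lambda u+(1-\lambda)w\in\cR$, and letting $\lambda\to0$ gives $w\in\cR$.
\end{proof}

The link between arbitrary centers and $K(H)$ is given by their behavior at infinity. By the Arzel\`a-Ascoli theorem, the limit in the next lemma always exists along a subsequence.

\begin{lemma}\label{lem:blowdown}
Let $w\in\cC$ and $r_j\to\infty$, and suppose that $w(r_j\,\cdot)/r_j\to w_\infty$ locally uniformly. Then $\nabla w_\infty\in K(H)$ a.e.
\end{lemma}

\begin{proof}
Let $\rho$ be a smooth compactly supported probability density. The functions
$$
w_j(x)=\int\big(w(x+r_jz)-w(r_jz)\big)\rho(z)\,dz
$$
are centers, vanish at $0$, and satisfy $\nabla w_j(x)=\int\nabla w(r_jz)\rho(z-x/r_j)\,dz$. Since $\nabla w(r_j\,\cdot)$ converges weakly-$*$ in $L^\infty$ to $\nabla w_\infty$, we get $w_j(x)\to a\cdot x$ locally uniformly, with $a=\int\rho\,\nabla w_\infty$. So $a\cdot x$ is a center, that is, $a\in K(H)$. Letting $\rho$ concentrate at a Lebesgue point of $\nabla w_\infty$ finishes the proof.
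\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Part (i) follows from Lemma \ref{lem:blowdown}, since each $a\in K(H)$ gives a linear center.

For (ii), let $w$ be a concave center and let $w_\infty$ be as in Lemma \ref{lem:blowdown}. Since $w_\infty(0)=0$ and $\nabla w_\infty\in K(H)$, we have $w_\infty(x)\geq\inf_{k\in K(H)}k\cdot x$ for all $x$. If $a=\nabla w(x_0)$, concavity gives $w_\infty(x)\leq a\cdot x$. So $a$ cannot be strictly separated from the closed convex set $K(H)$, and $a\in K(H)$.

Conversely, let $w$ be concave with $\nabla w\in K(H)$ a.e., and let $v=\lambda u+(1-\lambda)w$ with $u\in\cR$ and $\lambda\in[0,1]$. Fix $x$. Taking a limit of gradients, we find an affine function $\ell\geq w$ with $\ell(x)=w(x)$ and slope in $K(H)$. The function $\lambda u+(1-\lambda)\ell$ is reachable and touches $v$ from above at $x$. Hence $Pv(x)=v(x)$, and $v\in\cR$.

We turn to (iii). Concave Lipschitz functions are reachable \cite[Corollary 3]{EZ22}, so they are all centers if $\cR$ is convex. If they are all centers, then $K(H)=\R^N$. In that case every $\Psi_a$ is single-valued, so $H$ is differentiable, and $-e\cdot\nabla H=\lim_{r\to\infty}\Psi_{re}/r$ is convex for every $e\in\R^N$. Thus $\nabla H$ is affine. Finally, let $H$ have constant Hessian $A\geq0$. Then \eqref{touch} says that for each $x$ there is $p$ such that
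$$
u(x+Az)\leq u(x)+p\cdot Az+\tfrac12Az\cdot z\qquad\forall z\in\R^N,
$$
and this property is preserved by convex combinations.
\end{proof}

\subsection{Proof of Theorem \ref{thm:isolated}}

For $H(p)=|p|$ in dimension one, the local minima of a reachable function satisfy an interior ball condition \cite[Corollary 2]{EZ22}. We impose this condition at a dense set of slopes and directions.

\begin{proof}[Proof of Theorem \ref{thm:isolated}]
Let $D$ be a countable dense set of unit vectors, and let $(e_j,s_j)_{j\geq1}$ enumerate $D\times\mathbb Q$. Choose $\kappa_j>0$ with $\sum_j\kappa_j(1+|s_j|)<\infty$, and set
$$
H(p)=\tfrac12|p|^2+\sum_jH_j(p),\qquad H_j(p)=\kappa_j|e_j\cdot p-s_j|.
$$
As $H-H_j$ is convex, $H^*$ is the infimal convolution of $H_j^*$ and $(H-H_j)^*$. So any $f\in\cR$ is also reachable for the Hamiltonian $H_j$. We have $H_j^*(te_j)=s_jt$ for $|t|\leq\kappa_j$, and $H_j^*=+\infty$ elsewhere. By \eqref{touch}, each $x$ therefore lies in a segment $I$ of length $2\kappa_j$, parallel to $e_j$, such that
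\begin{equation}\label{plateau}
f(z)-s_je_j\cdot z\leq f(x)-s_je_j\cdot x\qquad\forall z\in I.
\end{equation}

Suppose that $u_n=\lambda_nu+(1-\lambda_n)v\in\cR$ for distinct numbers $\lambda_n\to1$. There is a line with direction in $D$ on which $u$ is not concave. We restrict all the functions to this line and use the arclength parameter $t$. There are $t_1<t_2<t_3$ and rational numbers $s<s'$ such that
$$
\frac{u(t_2)-u(t_1)}{t_2-t_1}<s<s'<\frac{u(t_3)-u(t_2)}{t_3-t_2},
$$
and the same holds for $u_n$ when $n$ is large. So the minimum of $u_n(t)-st$ over $[t_1,t_3]$ is not attained at an endpoint. Apply \eqref{plateau} at a minimum point. The resulting interval $I_n$ contains neither $t_1$ nor $t_3$, so it consists of minimum points, and its length does not depend on $n$. In the same way we get intervals $I_n'$ for $s'$. If $t\in I_n$ and $t'\in I_n'$, adding the two minimality inequalities gives $(s'-s)(t'-t)\geq0$. Thus $I_n$ lies to the left of $I_n'$.

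By compactness, there are $n\neq m$ such that $I_n\cap I_m$ and $I_n'\cap I_m'$ both have interior points. Since $\lambda_n\neq\lambda_m$, the function $v$ is an affine combination of $u_n$ and $u_m$. Hence $v$ has slope $s$ on $I_n\cap I_m$, and the larger slope $s'$ on $I_n'\cap I_m'$, which lies to its right. This contradicts the concavity of $v$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:universal}}

We encode each inequality in a small bump added to $|p|^2/2$. The third derivative of a bump has mean zero, so it must take values that compensate for the one we want. The following lemma makes these harmless. We write $\nu^{\otimes3}$ for the tensor with $\nu^{\otimes3}[v]=(\nu\cdot v)\,\nu\otimes\nu$.

\begin{lemma}\label{lem:bump}
Let $\nu_1,\dots,\nu_m\in\R^N$ and $\eta>0$. There is $\phi\in C_c^\infty(B(0,\eta))$ such that
$$
|D^2\phi|\leq\eta,\qquad D^2\phi(0)=0,\qquad D^3\phi(0)=\nu_1^{\otimes3}+\dots+\nu_m^{\otimes3},
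$$
and every value of $D^3\phi$ is within distance $\eta$ of a tensor of the form
\begin{equation}\label{path}
Z=\nu_1^{\otimes3}+\dots+\nu_{k-1}^{\otimes3}+\theta\,\nu_k^{\otimes3},\qquad1\leq k\leq m,\quad\theta\in[0,1].
\end{equation}
\end{lemma}

\begin{proof}
Let first $m=1$. Define $h$ by $h'''(s)=e^{-s^2}$ and $h(0)=h'(0)=h''(0)=0$, so that $|h''|\leq1$, $|h'(s)|\leq|s|$ and $|h(s)|\leq s^2$. Fix a cutoff $\chi\in C_c^\infty(B(0,\eta))$ with $0\leq\chi\leq1$ and $\chi=1$ near $0$, and put $\phi(z)=\chi(z)\,r^3h(\nu_1\cdot z/r)$. As $r\to0^+$, the factor $r^3h(\nu_1\cdot z/r)$ and its derivatives of order at most two are $O(r)$ on $B(0,\eta)$. Hence
$$
D^2\phi=O(r),\qquad D^3\phi(z)=\chi(z)\,h'''(\nu_1\cdot z/r)\,\nu_1^{\otimes3}+O(r).
$$
The conditions at $0$ hold exactly, so any small $r$ will do.

For $m>1$, let $\phi_1$ be given by induction for $\nu_1,\dots,\nu_{m-1}$ and $\eta/2$. Choose $\eta'\leq\eta/2$ such that $D^3\phi_1$ is within $\eta/2$ of $D^3\phi_1(0)$ on $B(0,\eta')$. Then add to $\phi_1$ the function given by the case $m=1$ for $\nu_m$ and $\eta'$.
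\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
For $a\in\R^N$ and a symmetric matrix $X$, set
$$
\mathcal M_H(p;a,X):=D^2H(p)+D^3H(p)[p-a]-D^2H(p)\,X\,D^2H(p).
$$
By Corollary \ref{cor:smooth}, a Lipschitz function $w\in C^2$ is a center if and only if $\mathcal M_H(p;\nabla w(x),D^2w(x))\geq0$ for all $x$ and $p$. Consider the compact, possibly empty, set
$$
E:=\big\{(a,X)\ :\ |a|\leq R,\ \ |X|\leq\tfrac12,\ \ X\xi\cdot\xi\leq c+b\cdot a\ \ \forall(\xi,b,c)\in\Sigma\big\}.
$$
Call a triple $(\xi,b,c)$ \emph{strict} if $|\xi|=1$, $b\cdot\xi\neq0$, and $X\xi\cdot\xi<c+b\cdot a$ for all $(a,X)\in E$. Each element of $\Sigma$ is a limit of strict triples: increase $c$ slightly, and then perturb $b$.

\smallskip
\emph{Step 1: one inequality.} Fix a strict triple. We claim that there are points $\bar p$ of arbitrarily large norm with the following property. For every small $\eta>0$ there is $\phi\in C_c^\infty(B(0,\eta))$, with $|D^2\phi|\leq\eta$, such that $H(p)=\frac12|p|^2+\phi(p-\bar p)$ satisfies
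\begin{align}
\mathcal M_H(\bar p;a,X)\,\xi\cdot\xi&=c+b\cdot a-X\xi\cdot\xi&&\text{for all }(a,X),\label{exact}\\
\mathcal M_H(p;a,X)&\geq0&&\text{for all }p\in\R^N\text{ and }(a,X)\in E.\label{safe}
\end{align}

Since $b\cdot\xi\neq0$, the hyperplane $\{b\cdot p=1-c\}$ projects orthogonally onto the whole of $\xi^\perp$, which is nontrivial because $N\geq2$. Take any $\bar p$ in this hyperplane whose projection has norm greater than $R+1$. There is then a basis $f_1,\dots,f_{N-1}$ of $\xi^\perp$, made of unit vectors, such that $f_k\cdot\bar p\geq R+1$ for all $k$. For $\Lambda>0$ to be chosen, let $\phi$ be given by Lemma \ref{lem:bump} with $m=N$ and
$$
\nu_k=\Lambda^{1/3}f_k\quad(k<N),\qquad\nu_N=-|b\cdot\xi|^{-2/3}\,b.
$$
Then $D^2H(\bar p)=I_N$ and $D^3H(\bar p)[\bar p-a]\,\xi\cdot\xi=-b\cdot(\bar p-a)$, which gives \eqref{exact}.

Let $(a,X)\in E$. Outside $B(\bar p,\eta)$ we have $\mathcal M_H=I_N-X\geq0$. Inside this ball,
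$$
\mathcal M_H(p;a,X)=I_N-X+Z[\bar p-a]+O(\eta)
$$
for some $Z$ of the form \eqref{path}, and the constant in $O(\eta)$ depends only on $\bar p$, $R$ and the $\nu_k$. So \eqref{safe} holds for small $\eta$, provided that the matrices $I_N-X+Z[\bar p-a]$ are uniformly positive definite. Note that $f_i\cdot(\bar p-a)\geq1$. If $k<N$ in \eqref{path}, these matrices are therefore at least $I_N/2$. If $k=N$, they are at least
$$
Y+\Lambda\sum_{i<N}f_i\otimes f_i,\qquad\text{where } Y=I_N-X+\theta\,\nu_N^{\otimes3}[\bar p-a].
$$
The matrices $Y$ form a compact set that does not depend on $\Lambda$, and
$$
Y\xi\cdot\xi=(1-\theta)(1-X\xi\cdot\xi)+\theta\,(c+b\cdot a-X\xi\cdot\xi)>0.
$$
The matrix $\sum_if_i\otimes f_i$ is nonnegative with kernel $\R\xi$. Hence a large $\Lambda$, fixed before $\eta$, gives uniform positivity, and the claim follows.

\smallskip
\emph{Step 2: all the inequalities.} Choose a sequence $(\xi_j,b_j,c_j)$ that is dense in the set of strict triples. Apply Step 1 to each of them, with points $\bar p_j$ at mutual distance at least $3$ and with $\eta_j\leq\delta$. The function
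$$
H(p)=\tfrac12|p|^2+\sum_j\phi_j(p-\bar p_j)
$$
is smooth, and the bumps have disjoint supports. So $|D^2H-I_N|\leq\delta$, \eqref{safe} holds, and \eqref{exact} holds at each $\bar p_j$ for the corresponding triple. Part (ii) follows from \eqref{safe}. By \eqref{exact}, a smooth center satisfies \eqref{system} for every $(\xi_j,b_j,c_j)$, and by density for every element of $\Sigma$. Part (i) follows by mollification.

Finally, a compact convex set can be written as the intersection of a family of half-spaces $\{a:c+b\cdot a\geq0\}$. Let $\Sigma$ consist of the corresponding triples, with any unit $\xi$, and let $R$ be such that the set lies in $B(0,R)$. Parts (i) and (ii), applied to linear functions, show that the set equals $K(H)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dimension}}

When $K(H)=\{0\}$, we shall see that a smooth non-constant center satisfies two second-order inequalities with opposite drifts. In the plane these can be combined into a concavity statement. In dimension three there is room for a forward and a backward heat operator acting on different variables.

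\begin{proof}[Proof of Theorem \ref{thm:dimension}(i)]
Suppose that $w$ is a non-constant center. After mollification, we may assume that $w$ is smooth and that its derivatives of positive order are bounded. Lemma \ref{lem:blowdown} and $K(H)=\{0\}$ give $w(x)=o(|x|)$ as $|x|\to\infty$. Let $V\neq\{0\}$ be the linear span of the values of $\nabla w$. A concave function on $\R$ with sublinear growth is constant. Hence
\begin{equation}\label{noconcave}
\text{there is no }\xi\in V\setminus\{0\}\text{ such that }\partial_{\xi\xi}w\leq0\text{ in }\R^N.
\end{equation}

\emph{Step 1: differential inequalities.} We show that there is a set $\Sigma\subset V\times V\times[0,\infty)$ such that $w$ satisfies \eqref{system} for all $(\xi,b,c)\in\Sigma$, and
\begin{equation}\label{onlyzero}
\{a\in V\ :\ c+b\cdot a\geq0\ \ \forall(\xi,b,c)\in\Sigma\}=\{0\}.
\end{equation}

For $q\in\partial H(p)$ and all $y$, Theorem \ref{thm:centers} gives $w(y+q)=\Psi_0(p)-\Phi_y(p)$, where $\Psi_0$ and $\Phi_y$ are convex. So $w$ is constant on every translate of the convex set $\partial H(p)$. Consequently, all the elements of $\partial H(p)$ have the same orthogonal projection $G(p)$ onto $V$. The map $G$ is continuous, because $\partial H$ is locally bounded and has closed graph, and
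$$
w(y+G(p))=\Psi_0(p)-\Phi_y(p).
$$
Given $\bar p$, choose points $y_k$ such that the vectors $\nabla w(y_k+G(\bar p))$ form a basis of $V$. By the inverse function theorem, near $\bar p$ the map $G$ is a smooth function of the differences $\Psi_0-\Phi_{y_k}$. So $G$ is locally Lipschitz, and its second derivatives are Radon measures. For $\zeta\in\R^N$, the product rule now gives the inequality between measures
\begin{equation}\label{measures}
0\leq\partial_{\zeta\zeta}\Phi_y=\partial_{\zeta\zeta}\Psi_0-\nabla w(y+G)\cdot\partial_{\zeta\zeta}G-\big(D^2w(y+G)\,\partial_\zeta G\cdot\partial_\zeta G\big)\,dp.
\end{equation}
Let $\mu=dp+\partial_{\zeta\zeta}\Psi_0+|\partial_{\zeta\zeta}G|$, and define functions $m,c,b,\xi$ of $p$ by
$$
dp=m\,\mu,\qquad\partial_{\zeta\zeta}\Psi_0=c\,\mu,\qquad\partial_{\zeta\zeta}G=-b\,\mu,\qquad\xi=\sqrt m\,\partial_\zeta G,
$$
with $\xi=0$ where $m=0$. Apply \eqref{measures} to all rational $y$ and use continuity in $y$. We find that, for $p$ outside a $\mu$-null set, $w$ satisfies \eqref{system} with the triple $(\xi(p),b(p),c(p))$. Let $\Sigma$ consist of these triples, for all $\zeta$. If $a$ belongs to the left-hand side of \eqref{onlyzero}, then $\Psi_a=\Psi_0-a\cdot G$ satisfies $\partial_{\zeta\zeta}\Psi_a=(c+b\cdot a)\mu\geq0$ for all $\zeta$. So $a\in K(H)$, and \eqref{onlyzero} follows.

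\smallskip
\emph{Step 2: opposite drifts.} Let $B$ be the set of limits of $b_j/|b_j|$ along sequences in $\Sigma$ with $b_j\neq0$ and $c_j/|b_j|\to0$. It is a compact set of unit vectors. For any unit vector $e\in V$, applying \eqref{onlyzero} to $a=e/j$ gives triples with $0\leq c_j<-b_j\cdot e/j$. So there is $b\in B$ with $b\cdot e\leq0$. By separation, $0$ lies in the convex hull of $B$.

Let $b\in B$, with a corresponding sequence $(\xi_j,b_j,c_j)$. The vectors $\xi_j/|b_j|^{1/2}$ are bounded, since otherwise we could divide \eqref{system} by $|\xi_j|^2$ and contradict \eqref{noconcave} in the limit. Dividing instead by $|b_j|$, we obtain $\xi\in V$ such that $\partial_{\xi\xi}w\leq b\cdot\nabla w$.

Write $0$ as a combination of elements of $B$ with positive coefficients. Single out one of these elements, $e$, and add up the inequalities for the others with the corresponding weights. This gives nonnegative symmetric matrices $A_\pm$, with range in $V$, such that
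$$
f_\pm:=\tr(A_\pm D^2w)\mp\partial_ew\leq0.
$$

\emph{Step 3: the dimension.} We regard $w$ as a function on $V$, and use orthonormal coordinates in which $\partial_e=\partial_1$. Here $\dim V\leq2$. If $\dim V=1$, the terms with an index $2$ below are absent. We can write
$$
f_\pm=s_\pm\,\partial_{22}w\mp(1-v_\pm\cdot\nabla)\,\partial_1w,\qquad s_\pm=(A_\pm)_{22},\quad v_\pm=\pm\big((A_\pm)_{11},\,2(A_\pm)_{12}\big).
$$
The operator $1-v_\pm\cdot\nabla$ is inverted by the average $J_\pm g(x)=\int_0^\infty \exp(-t)\,g(x+tv_\pm)\,dt$. Hence
$$
\partial_{22}\big(s_+J_+w+s_-J_-w\big)=J_+f_++J_-f_-\leq0.
$$
The function in parentheses is concave in $x_2$ and is $o(|x|)$, so it does not depend on $x_2$. Thus $J_+f_++J_-f_-=0$. As $f_\pm$ are continuous and nonpositive, we get $f_+=f_-=0$, and so $\tr((A_++A_-)D^2w)=0$.

If $A_++A_-$ has rank two, then $w$ is harmonic after a linear change of variables, and hence constant by its sublinear growth. If the rank is one, then $\partial_{\xi\xi}w=0$ for some $\xi\in V\setminus\{0\}$. If the rank is zero, then $A_+=0$ and $\partial_1w=0$. Each case contradicts \eqref{noconcave}.
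\end{proof}

For the second part we need the following function.

\begin{lemma}\label{lem:heat}
There is $w\in C^\infty(\R^3)$ such that $|\nabla w|\leq1$, $|D^2w|\leq1/2$, $\nabla w(x)\to0$ as $|x|\to\infty$, and
\begin{equation}\label{twoheat}
\partial_{11}w<\partial_3w,\qquad\partial_{22}w\leq-\partial_3w\qquad\text{in }\R^3.
\end{equation}
\end{lemma}

\begin{proof}
Take $\chi\in C_c^\infty(\R^2)$, nonnegative and not identically zero. Let $\gamma(t,x)\geq0$ be its space-time convolution with the one-dimensional heat kernel, so that $\partial_t\gamma-\partial_{xx}\gamma=\chi$. The function $\gamma$ vanishes for very negative $t$ and is positive for large $t$. Uniformly in $x$,
\begin{equation}\label{heatbounds}
\gamma\leq C(1+|t|)^{-1/2}\in L^3(\R),\qquad|D^k\gamma|\leq C_k(1+|t|)^{-1}\in L^{3/2}(\R)\quad(k\geq1).
\end{equation}
Moreover, $\gamma$ and its derivatives tend to $0$ as $|x|\to\infty$ with $t$ fixed. Set
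$$
W(x)=\int_\R\big(\gamma(s+x_3,x_1)\,\gamma(s,x_2)-\gamma(s,0)^2\big)\,ds.
$$
The integrand vanishes at $x=0$, and its derivatives in $x$ are $O((1+|s|)^{-3/2})$ locally uniformly in $x$. So $W$ is well defined and smooth.

By \eqref{heatbounds}, $|\nabla W|$ and $|D^2W|$ are bounded by the convolution of a fixed $L^3$ function with a fixed $L^{3/2}$ function, evaluated at $x_3$. They are therefore bounded, and tend to $0$ as $|x_3|\to\infty$, uniformly in $(x_1,x_2)$. By H\"older's inequality and dominated convergence, they also tend to $0$ as $|x_1|+|x_2|\to\infty$, uniformly in $x_3$. We compute, integrating by parts in $s$ for the second identity,
\begin{align*}
\partial_3W-\partial_{11}W&=\int_\R\chi(s+x_3,x_1)\,\gamma(s,x_2)\,ds\geq0,\\
-\partial_3W-\partial_{22}W&=\int_\R\gamma(s+x_3,x_1)\,\chi(s,x_2)\,ds\geq0.
\end{align*}
The first integral is positive on a nonempty open set. If $(z_j)$ is dense in $\R^3$, a small positive multiple of $\sum_j2^{-j}\big(W(\cdot+z_j)-W(z_j)\big)$ has all the required properties.
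\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dimension}(ii)]
Regard the function $w$ of Lemma \ref{lem:heat} as a function on $\R^N$ that depends only on the first three variables. It is not constant, by the strict inequality in \eqref{twoheat}. Let $\Sigma$ be the set of all triples with $|\xi|=1$ and $c\geq0$ for which $w$ satisfies \eqref{system}. Let $H$ be given by Theorem \ref{thm:universal}, with $R=1$ and $\delta=1/2$. By part (ii) of that theorem, both $w$ and $0$ are centers. It remains to show that any $a\in K(H)$ is zero.

By Theorem \ref{thm:universal}(i), $c+b\cdot a\geq0$ on $\Sigma$. Let $e_1,\dots,e_N$ be the canonical basis. The set $\Sigma$ contains $(e_1,e_3,0)$, $(e_2,-e_3,0)$, and $(e_k,\pm e_k,0)$ for $k>3$. So $a_k=0$ for $k\geq3$. Suppose that $a\neq0$. Then $\frac12|a|^2-a\cdot\nabla w\geq0$ when $(x_1,x_2,x_3)$ is outside a compact set, while on that set $\partial_3w-\partial_{11}w$ has a positive minimum. Hence, for small $\kappa>0$,
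$$
\partial_{11}w\leq\tfrac\kappa2|a|^2+(e_3-\kappa a)\cdot\nabla w\qquad\text{in }\R^N.
$$
The corresponding triple belongs to $\Sigma$, but it has $c+b\cdot a=-\kappa|a|^2/2<0$. This contradiction proves that $K(H)=\{0\}$.
\end{proof}

\subsection{Proof of Corollaries \ref{cor:smooth}, \ref{cor:growth} and \ref{cor:power}}

These proofs use only Theorems \ref{thm:centers} and \ref{thm:star}.

\begin{proof}[Proof of Corollary \ref{cor:smooth}]
The function $\Phi_y(p)=p\cdot\nabla H(p)-H(p)-w(y+\nabla H(p))$ is of class $C^2$. With $x=y+\nabla H(p)$, its gradient is $D^2H(p)(p-\nabla w(x))$, and its Hessian is the right-hand side of \eqref{matrix} minus the left-hand side. For fixed $p$, the point $x$ ranges over $\R^N$ as $y$ does, so Theorem \ref{thm:centers} gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:growth}]
If $H(a+\cdot)-H(a)$ is positively homogeneous of degree one, Euler's identity gives $\Psi_a\equiv-H(a)$, so $a\in K(H)$.

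Conversely, let $a\in K(H)$. Fix a unit vector $e$, and for $t\geq0$ set
$$
h(t)=H(a+te)-H(a),\qquad\varphi(t)=\Psi_a(a+te)+H(a).
$$
The function $\varphi$ is convex and nonnegative, $\varphi(0)=0$, and $\varphi=th'-h$ a.e. If $\varphi(t_0)>0$ for some $t_0$, then $\varphi(t)\geq\kappa t$ for $t\geq t_0$, with $\kappa>0$. This gives $(h/t)'\geq\kappa/t$, which contradicts $h(t)=o(t\log t)$. Hence $\varphi\equiv0$, and $h$ is linear.

For the last claim, take $H(p)=|p|\operatorname{arsinh}|p|-\sqrt{1+|p|^2}$. It is strictly convex and $O(|p|\log|p|)$, and $\Psi_0(p)=\sqrt{1+|p|^2}$ is convex.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
The constants are centers, since $\Psi_0=(\alpha-1)H$ is convex. Let $w$ be any center. If $\alpha=1$, condition \eqref{criterion} at $p=0$ says that $w$ is constant on every unit ball, so $w$ is constant. If $\alpha>1$, it is enough to consider smooth $w$, by mollification. Then $\Phi_y(p)=(\alpha-1)H(p)-w(y+|p|^{\alpha-2}p)$, and
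$$
\lim_{r\to0^+}\frac{\Phi_y(rp)-\Phi_y(0)}{r^{\alpha-1}}=-|p|^{\alpha-2}\,p\cdot\nabla w(y).
$$
The limit is convex and odd in $p$, hence linear. As $\alpha\neq2$, this forces $\nabla w(y)=0$.
\end{proof}

\section{Scalar conservation laws}\label{sec:SCL}

In dimension one, the entropy solution with initial condition $\partial_xu_0$ is the space derivative of the viscosity solution to \eqref{HJ} (see \cite{KR} and \cite[Section 3]{EZ22}). Therefore $\cR_T^{SCL}=\{\partial_xu:u\in\cR_T\}$.

\begin{proof}[Proof of Corollary \ref{cor:SCL}]
Differentiation is linear, and $\cR_T$ is invariant under addition of constants. So $v$ is a center of $\cR_T^{SCL}$ if and only if its primitives belong to $\cC_T$. The first two assertions now follow from Theorems \ref{thm:centers} and \ref{thm:star}. Let $H\in C^3(\R)$. For smooth $v$, condition \eqref{OSL} is \eqref{matrix}. For general $v\in L^\infty(\R)$, it holds if and only if it holds for all the mollifications of $v$, because it is affine in $v$ with constant coefficients. The property of being a center behaves in the same way, by Lemma \ref{lem:basic}(iii) and the observation following it.
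\end{proof}

\section{Conclusions and open questions}\label{sec:concl}

For a convex Hamiltonian $H(p)$, the reachable set is star-shaped exactly when one of the functions $\Psi_a$ is single-valued and convex. This holds for the power-like Hamiltonians of \cite{EZ22}, but it does not follow from convexity, even together with smoothness and uniform convexity. The set $K(H)$ determines the concave centers. When it reduces to the origin, it excludes all non-constant centers if $N\leq2$, and need not do so if $N\geq3$.

\textbf{Open questions.}
\begin{enumerate}
\item The Hamiltonian in Theorem \ref{thm:dimension}(ii) is built from infinitely many bumps, with no uniform control on its third derivatives. We do not know whether such an example can be a polynomial, nor what the smallest dimension would then be.
\item Translation invariance is used throughout, in particular to mollify centers and to produce affine ones. Is there an analogue of Theorem \ref{thm:centers} for Hamiltonians $H(x,p)$ that are convex in $p$?
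\end{enumerate}

\end{document}
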